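# The Product of Two Independent $(BL,\theta)$-Dependent Random Fields Need Not Be $(BL,\theta)$-Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the pointwise product of two independent $(BL,\theta)$-dependent random fields on $\mathbb Z^d$ is again $(BL,\theta)$-dependent. Qin, Schwartzman and Davenport proved, without assuming stationarity, that this holds when the second moments are bounded and one field is positively or negatively associated. We show that association cannot be dropped, and that no tail bound short of boundedness can replace it. Let $\mu$ and $\nu$ have finite variances and almost everywhere continuous densities. If both have unbounded support, we construct, in every dimension, independent $(BL,\theta)$ fields with these marginals whose product has an infinite dependence coefficient at every distance. If either support is bounded, the product is always $(BL,\theta)$. In particular, closure fails for a pair of independent white noises with standard normal marginals. The examples are weakly stationary when the marginals are symmetric, but they are not strictly stationary. In contrast, the limit theorem that the closure result was used to prove can be improved. For independent strictly stationary $(BL,\theta)$ fields with finite positive variances, the Pearson correlation on regularly growing domains is asymptotically normal without association or fourth moments.

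## 1 Introduction

Two variables observed over time or space are often tested for independence through their Pearson correlation (Bartlett, 1935; Clifford et al., 1989). After centering, the numerator of this statistic is a sum over the product field $XY=\{X_sY_s\}$. The direct route to its null distribution is to show that $XY$ inherits weak dependence from the independent fields $X$ and $Y$, and then to apply a central limit theorem (CLT).

When dependence is measured by covariances of Lipschitz functions (Doukhan and Louhichi, 1999), the obstacle is that multiplication is not Lipschitz. The usual remedy is truncation. It shows that several such conditions survive locally Lipschitz maps of polynomial growth when enough moments are finite. See Dedecker et al. (2007, Proposition 2.1), Curato and Stelzer (2019) and, for nonstationary fields, Pan and Pan (2024). Those conditions let the covariance bound involve the sup norms of the test functions, which absorbs the truncation error. The $(BL,\theta)$ condition (Bulinski and Suquet, 2001; Bulinski and Shashkin, 2007) does not. Its bound involves only the Lipschitz constants and the size of the smaller index set.

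The strongest results we know on products of $(BL,\theta)$ fields are those of Qin et al. (2026). Their Lemmas 6 and 7 cover bounded fields and weakly stationary Gaussian fields. Their Lemma 9 covers two independent fields, not necessarily stationary, with bounded second moments, provided one of them is positively or negatively associated. Association enters their proof through a single covariance inequality. Given the truncation results above, one might expect that enough moments, or at least Gaussian tails, could take its place. We know of no earlier result that decides this.

This paper makes three contributions.

First, we show that no tail condition allowing unbounded values is enough (Theorem 1). Take any two laws with finite variances, almost everywhere continuous densities and unbounded supports. They are the marginals of two independent $(BL,\theta)$ fields whose product satisfies no $(BL,\theta)$ inequality at any distance, whatever the constant. For symmetric laws the fields can be taken to be white noises, hence weakly stationary. They are not strictly stationary, and we leave that case open.

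Second, we identify the exact boundary within this class of densities. Closure holds for all independent $(BL,\theta)$ fields with given marginals if and only if one marginal has bounded support (Corollary 2).

Third, we separate the closure property from its statistical application. For independent strictly stationary $(BL,\theta)$ fields, a short truncation argument proves asymptotic normality of the Pearson correlation under finite positive variances alone (Theorem 2). This removes the association and fourth-moment hypotheses from the result given by Proposition 4 and Corollary 4 of Qin et al. (2026).

The construction borrows two known devices. One is to realize a quotient of $\ell^1$ by averaging Lipschitz functions over cosets, as in Khot and Naor (2006). Our use of it was suggested by Bourgain's (1986) theorem that the transportation cost space over $\ell^1$ contains almost isometric copies of $\ell_\infty^n$; see also Khan et al. (2019). The other is additive secret sharing, which also underlies constructions of $N$-tuplewise independent fields (e.g. Bradley, 2011).

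Section 2 collects notation, tools and assumptions. Section 3 states the main results, and Section 4 gives the construction. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

For a finite set $I$, let $\mathcal L(I)$ be the class of bounded functions on $\mathbb R^I$ that are $1$-Lipschitz for $\|\cdot\|_1$. Distances in $\mathbb Z^d$ use the sup norm. We write $\mathbb T=\mathbb R/\mathbb Z$, identify it with $[0,1)$ when a real number is needed, and let $|u|_{\mathbb T}$ be the distance from $u$ to the nearest integer. For a function $F$ of several arguments, $\operatorname{osc}_jF$ is the supremum of the changes in $F$ caused by changing only the $j$th argument.

**Definition 1 (Dependence coefficients).** For a real-valued field $V$ on $\mathbb Z^d$ and $r\ge1$, let
$$
\theta_r(V)=\sup\frac{|\operatorname{Cov}(F(V_I),G(V_J))|}{|I|\wedge|J|},
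$$
where the supremum is over nonempty finite $I,J$ with $\operatorname{dist}(I,J)\ge r$, and over $F\in\mathcal L(I)$, $G\in\mathcal L(J)$. The field is *$(BL,\theta)$* if $\theta_r(V)\to0$ as $r\to\infty$.

This is the definition of Qin et al. (2026), which allows finitely many coefficients to be infinite. All our results also hold if $\theta_1(V)<\infty$ is added to the definition. The definition extends to vector-valued fields in the obvious way, and a pointwise Lipschitz function of a $(BL,\theta)$ field is $(BL,\theta)$. A *white noise* is a field of centered, uncorrelated variables with a common finite variance.

### 2.2 Covariance and variance bounds

The first tool is the standard martingale decomposition of a covariance.

**Lemma 1.** *Let $F$ and $G$ be bounded functions of independent random elements $\omega_1,\dots,\omega_n$. Put $F_j=E[F\mid\omega_1,\dots,\omega_j]$, and define $G_j$ likewise. Then*
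$$
\operatorname{Cov}(F,G)=\sum_{j=1}^nE\operatorname{Cov}(F_j,G_j\mid\omega_1,\dots,\omega_{j-1}).
$$
*In particular, $|\operatorname{Cov}(F,G)|\le\sum_j\operatorname{osc}_jF\,\operatorname{osc}_jG$.*

As a function of $\omega_j$, $F_j$ is an average of sections of $F$. It therefore inherits every Lipschitz or oscillation bound of $F$, and it depends only on those components of $\omega_j$ on which $F$ depends.

The second tool is a Poincaré inequality for sparse vectors. Let $\pi_p$ be the law of a variable that equals $0$ with probability $1-p$ and is otherwise uniform on $(0,1/2)$. For $y\in\mathbb R^D$, write $A(y)=\{i:y_i\ne0\}$.

**Lemma 2.** *Let $h(u,A)$ be defined for $u\in\mathbb R^D$ and $A\subset\{1,\dots,D\}$. Suppose that $h$ is $\lambda$-Lipschitz in $u$ for the Euclidean norm, and changes by at most $\gamma$ when one element is added to $A$. If $y_1,\dots,y_D$ are independent with law $\pi_p$, then*
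$$
\operatorname{Var}h(y,A(y))\le\lambda^2+2pD\gamma^2 .
$$

### 2.3 The CLT for $(BL,\theta)$ fields

Finite sets $U_n\subset\mathbb Z^d$ are *regularly growing* if $|U_n|\to\infty$ and the number of sites at distance $1$ from $U_n$ is $o(|U_n|)$. The following known result is used only for Theorem 2.

**Theorem** (Bulinski and Shashkin, 2007, Chapter 3, Remark 1.10 and Theorem 1.12; Qin et al., 2026, Lemmas 12 and 13). *Let $V$ be a centered, square-integrable, strictly stationary $(BL,\theta)$ field. Then $\sum_k|\operatorname{Cov}(V_0,V_k)|<\infty$, and for regularly growing $U_n$,*
$$
|U_n|^{-1/2}\sum_{s\in U_n}V_s\xrightarrow{d}\mathcal N\Big(0,\sum_{k\in\mathbb Z^d}\operatorname{Cov}(V_0,V_k)\Big).
$$

### 2.4 Assumptions

Both assumptions concern a pair of probability laws $\mu,\nu$ on $\mathbb R$.

**Assumption 1 (Densities and variances).** The laws $\mu$ and $\nu$ have finite second moments and Lebesgue densities that are continuous almost everywhere.

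**Assumption 2 (Unboundedness).** Neither $\mu$ nor $\nu$ has bounded support.

Normal, exponential and $\chi^2$ laws satisfy both. We say that $X$ *has marginal* $\mu$ if $X_s$ has law $\mu$ for every $s$.

## 3 Products of independent fields

Section 3.1 states the counterexample, Section 3.2 the matching positive result, and Section 3.3 the consequence for the sample correlation. Appendix A.2 contains the proofs.

### 3.1 Unbounded marginals

**Theorem 1.** *Under Assumptions 1 and 2, for every $d\ge1$ there are independent fields $X$ and $Y$ on $\mathbb Z^d$, with marginals $\mu$ and $\nu$, such that*

1. *$X$ and $Y$ are $(BL,\theta)$, with $\theta_1(X)<\infty$ and $\theta_1(Y)<\infty$;*
2. *$\theta_r(XY)=\infty$ for every $r\ge1$.*

*If $\mu$ and $\nu$ are symmetric about $0$, then $X$ and $Y$ can also be taken to be white noises.*

**Remark 1.** Apart from association, these fields satisfy every hypothesis of Lemma 9 of Qin et al. (2026). Their tails can be as light as desired. Indeed, let $\psi$ be any positive nonincreasing function. A mixture of the uniform laws on $[-j,j]$, $j\ge1$, with rapidly decreasing positive weights satisfies both assumptions and has $\mu\{|u|>t\}\le\psi(t)$ for all $t\ge1$.

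Normal marginals give a limit on the Gaussian closure result as well.

**Corollary 1.** *There is a weakly stationary $(BL,\theta)$ field $\{[X_s,Y_s]'\}$, whose components are independent white noises with marginal $\mathcal N(0,1)$, such that $\{[X_s^2,Y_s^2,X_sY_s]'\}$ is not $(BL,\theta)$.*

Thus joint Gaussianity in Lemma 7 of Qin et al. (2026) cannot be weakened to Gaussianity at each site, even when all covariances agree with those of an i.i.d. field.

### 3.2 One bounded factor

Boundedness of a single factor does replace association. The proof is the conditioning argument of Qin et al. (2026, Lemma 9), with its use of association removed.

**Lemma 3.** *Let $X$ and $Y$ be independent fields with $|X_s|\le b$ and $E|Y_s|\le a$ for all $s$, where $0<a,b<\infty$. Then $\theta_r(XY)\le b^2\theta_r(Y)+a^2\theta_r(X)$ for every $r$.*

**Corollary 2.** *Under Assumption 1, for every $d\ge1$ the following are equivalent.*

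1. *For all independent $(BL,\theta)$ fields $X$ and $Y$ on $\mathbb Z^d$ with marginals $\mu$ and $\nu$, stationary or not, $XY$ is $(BL,\theta)$.*
2. *At least one of $\mu$ and $\nu$ has bounded support.*

### 3.3 The sample correlation

Let $\hat\rho$ be the Pearson correlation of the pairs $(X_s,Y_s)$, $s\in U_n$, set to $0$ if a sample variance vanishes. Let $\rho_{xx,k}$ and $\rho_{yy,k}$ be the autocorrelations of $X$ and $Y$ at lag $k$.

**Theorem 2.** *Let $X$ and $Y$ be independent, strictly stationary $(BL,\theta)$ fields with finite positive variances, and let $U_n$ be regularly growing. Then*
$$
\sqrt{|U_n|}\,\hat\rho\xrightarrow{d}\mathcal N\Big(0,\sum_{k\in\mathbb Z^d}\rho_{xx,k}\rho_{yy,k}\Big).
$$

The proof does not show that $XY$ is $(BL,\theta)$. It applies Lemma 3 to a truncation of $X$, and it needs to control the truncation error only for sums.

## 4 Construction of the counterexample

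Theorem 1 follows by placing independent finite examples side by side. We state the finite result and then construct it. Assumptions 1 and 2 hold throughout, and the proofs are in Appendix A.3.

### 4.1 A finite version

**Proposition 1.** *There are constants $C,c>0$, depending only on $\mu$ and $\nu$, with the following property. For every sufficiently large power of two $K$, there are a finite set $\Lambda$, partitioned into blocks of five sites, and independent random vectors $\xi,\eta\in\mathbb R^\Lambda$ such that:*

*(a) $\xi_s$ has law $\mu$ and $\eta_s$ has law $\nu$ for every $s$.*

*(b) For $V\in\{\xi,\eta\}$, disjoint $I,J\subset\Lambda$, $F\in\mathcal L(I)$ and $G\in\mathcal L(J)$,*
$$
|\operatorname{Cov}(F(V_I),G(V_J))|\le C|I| .
$$
*If no block meets both $I$ and $J$, the bound improves to $C|I|/K$.*

*(c) Let $Q_s=|\xi_s\eta_s|$. There are a partition of $\Lambda$ into two nonempty unions of blocks $I_*$ and $J_*$, and functions $f\in\mathcal L(I_*)$, $g\in\mathcal L(J_*)$, such that*
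$$
\operatorname{Cov}(f(Q_{I_*}),g(Q_{J_*}))\ge cK|I_*| .
$$

Here is the idea, with constants ignored. The vectors $\xi$ and $\eta$ encode sparse vectors $x$ and $y$ whose supports share about $T$ points. The encoding is random and offers three ways to move $y$. Per unit of displacement, moving one coordinate changes $\eta$ by $m$ in $\|\cdot\|_1$, moving all coordinates changes it by $mT$, and moving any $T$ coordinates changes it by only $mT/M$. As a result, the conditional mean given $y$ of any $1$-Lipschitz function of $\eta$ has standard deviation at most $m\sqrt{T/M}$.

The function $m\sum_ix_iy_i$ has the larger standard deviation $m\sqrt T$, and only the third kind of move prevents it from being Lipschitz. That move must alter certain sites, called gates, and $\xi$ is at least $M$ in absolute value at the gates with $x_i\ne0$. In the product, the move is therefore expensive whenever it affects the inner product. This makes a clipped inner product Lipschitz in $\xi\eta$ and gains a factor $\sqrt M$.

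### 4.2 Blocks with prescribed marginals

Information will be stored in the low-order digits of $\log|\xi_s|$ and $\log|\eta_s|$, which add under multiplication.

**Definition 2 (Regular law).** A law is *$\delta$-regular* if it is the law of $\varsigma\exp\{\delta(j+z)\}$, where $(\varsigma,j)\in\{\pm1\}\times\mathbb Z$ takes finitely many values and $z$ is uniform on $[0,1)$ and independent of $(\varsigma,j)$.

A $\delta$-regular law is also $\delta/2$-regular.

**Lemma 4.** *There is $B\ge1$ with the following property. For every $M\ge B$ there are $M'\ge M$, $\delta_0>0$, $p_0\in(0,1/2]$ and laws $\mu_0,\mu_1$ such that:*

- *$\mu_0$ and $\mu_1$ are $\delta$-regular for every power of two $\delta\le\delta_0$;*
- *$\mu_0$ is supported in $\{1/B\le|u|\le B\}$, and $\mu_1$ in $\{M\le|u|\le M'\}$;*
- *for every $p\in(0,p_0]$ there is a probability law $\mu_2\le10\mu$ with*
$$
\mu=p\mu_1+(1-p)\big(\tfrac45\mu_0+\tfrac15\mu_2\big).\tag{1}
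$$

*The same holds for $\nu$, with the same constants.*

Each block $t$ has a deterministic *scale* $\delta_t\le\delta_0$, a power of two that is common to $\xi$ and $\eta$. The five entries of $\eta$ in the block are generated from a *digit* $z_t\in\mathbb T$ and a *flag* in $\{0,1\}$, using fresh randomness.

- If the flag is $1$, each entry is $\varsigma\exp\{\delta_t(j+z_t)\}$, with $(\varsigma,j)$ drawn independently from the $\delta_t$-regular representation of $\nu_1$.
- If the flag is $0$, one uniformly chosen entry is drawn from $\nu_2$. The other four are generated as in the first case, with $\nu_0$ in place of $\nu_1$.

We call an entry *regular* unless it was drawn from $\nu_2$. The blocks of $\xi$ are generated in the same way from $\mu_0,\mu_1,\mu_2$, with their own digits and flags.

Blocks are collected into *groups*. A group *stores* $w\in\mathbb T$ if its digits are uniformly distributed subject to their sum being $w$. If any one block is omitted, the remaining digits are independent and uniform, whatever the value of $w$.

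### 4.3 Parameters and hidden variables

The parameters are chosen in the following order. Let $K\ge B$ be a power of two, put $M=K^4$, and apply Lemma 4. Fix a power of two $\delta\le\min\{\delta_0,1/(KM')\}$. For a large power of two $N$, set
$$
p=N^{-5},\quad D=N^{16},\quad T=p^2D=N^6,\quad m=N^4,\quad \ell=\frac{N^3}{M},
$$
$$
\varepsilon=\frac{K}{\delta N^7},\qquad q=\lceil16pD\log(D+1)\rceil .
$$
We take $N$ large enough that $p\le\min\{p_0,1/M'\}$, $\varepsilon\le\delta$ and $\ell$ is an integer. The proofs will require $N$ to be larger still. The group length $L\ge2$ is chosen last.

Let $\mathcal D=\{-1,1\}^D$, and let $\mathcal S$ be the set of vectors in $\{-1,0,1\}^D$ with exactly $T$ nonzero entries. Let $y_1,\dots,y_D$ have law $\pi_p$, and let $W_\sigma$, $\sigma\in\mathcal D\cup\mathcal S$, be uniform on $\mathbb T$, all independent. Define elements of $\mathbb T$ by
$$
R_i=y_i-\sum_{\sigma\in\mathcal D\cup\mathcal S}\sigma_iW_\sigma,\qquad
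\Phi_i=\ell\sum_{\sigma\in\mathcal S}\sigma_iW_\sigma,\qquad 1\le i\le D.\tag{2}
$$

We also need an error-correcting code for the support of $y$. By Hoeffding's inequality, a Hamming ball of radius $q/4$ contains at most a fraction $e^{-q/8}$ of $\{0,1/2\}^q$. Greedy selection therefore gives at least $e^{q/8}\ge(D+1)^{2pD}$ words, any two of which differ in at least $q/4$ places. Assign distinct such words $\chi(A)$ to the sets $A\subset\{1,\dots,D\}$ with $|A|\le2pD$, and put $\chi(A)=0$ for larger sets.

### 4.4 The two vectors

The set $\Lambda$ consists of two halves with the same layout, the $\xi$-half and the $\eta$-half. Table 1 lists the groups of the $\eta$-half and the values that $\eta$ stores in them.

**Table 1.** Groups of the $\eta$-half.

| Stored value | Groups per value | Blocks per group | Scales |
|---|---|---|---|
| $R_i$, $1\le i\le D$ | $m$ | $L$ | $\delta$ |
| $W_\sigma$, $\sigma\in\mathcal D$ | $mT$ | $L$ | $\delta$ |
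| $W_\sigma$, $\sigma\in\mathcal S$ | $mT/M$ | $L$ | $\delta$ |
| $\Phi_i$, $1\le i\le D$ | $m/\ell$ | $L$ | $\delta/M$ for the first block, $\delta$ for the rest |
| $\chi_j(A(y))$, $1\le j\le q$ | $1$ | $2$ | $\varepsilon$ |

Groups in the first four rows are *long*, and those in the last row are *short*. The first block of each group for $\Phi_i$ is a *gate of index $i$*.

Given $(y,W)$, the groups of $\eta$ are generated independently as follows.

- In the $\eta$-half, they store the values in Table 1. In the $\xi$-half, they all store $0$.
- Each gate of index $i$ in the $\xi$-half has flag $\mathbf 1\{y_i\ne0\}$.
- Every other block, in either half, has an independent Bernoulli$(p)$ flag.

The vector $\xi$ is constructed independently in the same way, with the two halves exchanged. It uses its own sparse vector $x$ and its own copy of $W$.

## 5 Discussion

Lemma 9 of Qin et al. (2026) combines a moment condition with a structural condition on the dependence. Theorem 1 shows that strengthening the first cannot compensate for losing the second. For marginals satisfying Assumption 1, the only information about the marginals that guarantees closure is that one of them is bounded. For testing independence of strictly stationary fields this causes no loss, because Theorem 2 avoids the closure property for unbounded fields.

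We have not settled three questions. The first is whether there is a strictly stationary counterexample. Our construction needs the large values of each field to fall on the gates of the other, and independent random shifts destroy this alignment. The second concerns rates. Theorem 1 prescribes the marginals but not the speed at which $\theta_r(X)$ and $\theta_r(Y)$ tend to zero, so fast decay combined with light tails might still give closure. The third concerns discrete marginals, for which the digits of Section 4.2 are unavailable.

## A Appendix

### A.1 Proofs for Section 2

**Proof of Lemma 1.** The martingale differences $F_j-F_{j-1}$ and $G_i-G_{i-1}$ are orthogonal for $i\ne j$, which gives the identity. The $j$th conditional covariance is at most $\operatorname{osc}_jF\,\operatorname{osc}_jG$ in absolute value. ∎

**Proof of Lemma 2.** Let $Z=h(y,A(y))$, and let $Z_i$ be its value when $y_i$ is replaced by $0$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$.

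Condition on $A(y)=A$. Then $y$ is uniform on the face $[0,1/2]^A\times\{0\}$. Let $h_A$ be the restriction of $h(\cdot,A)$ to this face. By Rademacher's theorem, its gradient exists and has Euclidean norm at most $\lambda$ almost everywhere on the face. For $i\notin A$ we have $Z=Z_i$. For $i\in A$,
$$
|Z-Z_i|\le\gamma+\int_0^{1/2}|\partial_ih_A|\,du_i ,
$$
where the other coordinates are held fixed. By the Cauchy–Schwarz inequality, the square of the integral has conditional mean at most $\frac14E[(\partial_ih_A(y))^2\mid A(y)=A]$. Hence
$$
\sum_iE[(Z-Z_i)^2\mid A(y)=A]\le2|A|\gamma^2+\lambda^2/2 .
$$
The result follows because $E|A(y)|=pD$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.** Let $F\in\mathcal L(I)$ and $G\in\mathcal L(J)$, both evaluated on $XY$. By the law of total covariance,
$$
\operatorname{Cov}(F,G)=E\operatorname{Cov}(F,G\mid X)+\operatorname{Cov}(E[F\mid X],E[G\mid X]).
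$$
For fixed $X$, both functions are bounded and $b$-Lipschitz in $Y$. By independence, their conditional means are bounded and $a$-Lipschitz in $X$. Apply Definition 1 to $Y$ in the first term and to $X$ in the second. ∎

**Proof of Theorem 1.** Take independent copies of the pairs in Proposition 1, one for each admissible $K$. Embed their index sets $\Lambda_K$ in disjoint intervals of the first coordinate axis. Put each block on five consecutive sites, and put $I_*$ to the left of $J_*$ with a gap of $K$ sites. Define $X$ and $Y$ on $\Lambda_K$ by $\xi$ and $\eta$. At all other sites, use independent variables with laws $\mu$ and $\nu$. The two fields are independent and have the required marginals.

Let $\operatorname{dist}(I,J)\ge r$ and, without loss of generality, $|I|\le|J|$. Apply Lemma 1 to the finitely many independent pieces of $X$ that meet $I\cup J$. A piece contributes only if it meets both sets, so it must be some $\Lambda_K$ of diameter at least $r$. By Proposition 1(b), it contributes at most $C|I\cap\Lambda_K|$. This gives $\theta_1(X)\le C$.

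If $r\ge5$, no block meets both sets, so the contribution is at most $C|I\cap\Lambda_K|/K$. Thus $\theta_r(X)\le C/K(r)$, where $K(r)$ is the least $K$ with $\operatorname{diam}\Lambda_K\ge r$. Each $\Lambda_K$ is finite, so $K(r)\to\infty$. The same argument applies to $Y$.

The absolute value is $1$-Lipschitz. Proposition 1(c) therefore gives $\theta_r(XY)\ge\theta_r(|XY|)\ge cK$ for every admissible $K\ge r$. Hence $\theta_r(XY)=\infty$.

If $\mu$ and $\nu$ are symmetric, multiply all entries of $X$ and $Y$ by independent uniform signs. This preserves the marginals, the independence of the two fields, and $|XY|$. By Lemma 3, it does not increase $\theta_r(X)$ or $\theta_r(Y)$. The new fields are white noises. ∎

**Proof of Corollary 1.** Apply Theorem 1 with $\mu=\nu=\mathcal N(0,1)$. A pair of independent $(BL,\theta)$ fields is $(BL,\theta)$ (Qin et al., 2026, Lemma 8). If the field of squares and products were $(BL,\theta)$, its third coordinate $XY$ would be too. ∎

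**Proof of Corollary 2.** Lemma 3 shows that the second statement implies the first. Theorem 1 gives the converse. ∎

**Proof of Theorem 2.** We may assume that both fields have mean $0$ and variance $1$. Their covariances are absolutely summable by the theorem in Section 2.3. Let $\tau_b(u)=\max\{-b,\min(b,u)\}$ and $X^{(b)}_s=\tau_b(X_s)-E\tau_b(X_0)$.

The field $X^{(b)}Y$ is centered, square integrable and strictly stationary. It is $(BL,\theta)$ by Lemma 3. Hence $|U_n|^{-1/2}\sum_{s\in U_n}X_s^{(b)}Y_s$ has a centered normal limit with variance
$$
\sum_kE[X_0^{(b)}X_k^{(b)}]\,\rho_{yy,k}.
$$
As $b\to\infty$, we have $X_0^{(b)}\to X_0$ in $L^2$. By dominated convergence, this variance tends to $\sum_k\rho_{xx,k}\rho_{yy,k}$. By independence,
$$
\frac1{|U_n|}E\Big(\sum_{s\in U_n}(X_s-X_s^{(b)})Y_s\Big)^2\le E(X_0-X_0^{(b)})^2\sum_k|\rho_{yy,k}| ,
$$
which tends to $0$ uniformly in $n$. By Billingsley (1999, Theorem 3.2), $|U_n|^{-1/2}\sum_{s\in U_n}X_sY_s$ has the limit stated in the theorem.

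Both sample means are $O_p(|U_n|^{-1/2})$, so centering does not affect this limit. The field $\min(X_s^2,b^2)$ is a Lipschitz function of $X$, so it has summable covariances and its average converges in $L^2$ to its mean. This average differs from the average of $X_s^2$ by $E(X_0^2-b^2)_+$ in $L^1$. Letting $b\to\infty$ shows that the sample variance of $X$ tends to $1$ in probability. The same holds for $Y$, and Slutsky's theorem completes the proof. ∎

### A.3 Proofs for Section 4

Below, $C$ denotes constants that depend only on $\mu$ and $\nu$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $K$, $M'$ and $\delta$ fixed. They are uniform in $L$, in the index sets and in the test functions. By symmetry, it is enough to prove parts (a) and (b) of Proposition 1 for $\eta$.

#### A.3.1 The marginals

**Proof of Lemma 4.** Restrict $\mu$ to either half-line and pass to the variable $\log|u|$. The resulting density is continuous almost everywhere. Replace it by its infimum on each dyadic interval of length $2^{-n}$ in $[-n,n)$, and by $0$ elsewhere. These step functions increase almost everywhere to the density. For some $n$, their total mass over the two half-lines is at least $0.9$. Normalizing gives a $2^{-n}$-regular law $\mu_0$ with $\mu\ge0.9\mu_0$. Choose $B$ so that the supports of $\mu_0$ and of the corresponding $\nu_0$ lie in $\{1/B\le|u|\le B\}$.

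By Assumptions 1 and 2, the density of $\mu$ is positive and continuous at some point with $|u|>M$. It is therefore bounded away from zero on an interval $\pm[e^{j2^{-n'}},e^{(j+1)2^{-n'}})$ contained in $\{|u|\ge M\}$. Let $\mu_1$ be the law on this interval under which $\log|u|$ is uniform. Then $p\mu_1\le0.1\mu$ for all small $p$, and so
$$
\mu=0.9\mu+0.1\mu\ge0.81\mu_0+p\mu_1 .
$$
Thus (1) defines a probability law $\mu_2$, and $\mu_2\le5\mu/(1-p)\le10\mu$. Repeat the argument for $\nu$, and take the larger $M'$ and the smaller $\delta_0$ and $p_0$. ∎

**Proof of Proposition 1(a).** Every group has at least two blocks. Each single digit is therefore uniform and independent of $(y,W)$ and of all flags. Each flag is Bernoulli$(p)$. Hence each entry of $\eta$ has law $p\nu_1+(1-p)(\frac45\nu_0+\frac15\nu_2)=\nu$. ∎

#### A.3.2 Weak dependence of each vector

For $G\in\mathcal L(J)$, let $\Psi_G(w,A)$ be the mean of $G(\eta_J)$ when the construction is run with the following inputs. The groups $\Gamma$ of the $\eta$-half store arbitrary prescribed values $w=(w_\Gamma)$, and the gates of index $i$ in the $\xi$-half have flag $\mathbf 1\{i\in A\}$. Thus $E[G(\eta_J)\mid y,W]=\Psi_G(w,A(y))$, with $w$ as in Table 1.

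**Lemma 5.** *(i) Adding $u$ to $w_\Gamma$ changes $\Psi_G$ by at most $C\delta_\Gamma|u|_{\mathbb T}$, where $\delta_\Gamma$ is the scale of the first block of $\Gamma$. If some block of $\Gamma$ is disjoint from $J$, then $\Psi_G$ does not depend on $w_\Gamma$.*

*(ii) Adding $i$ to $A$ changes $\Psi_G$ by at most $CM'n_i(J)$, where $n_i(J)\le m/\ell$ is the number of gates of index $i$ in the $\xi$-half that meet $J$.*

*Proof.* (i) Couple the two constructions by adding $u\in[0,1)$, modulo $1$, to the first digit $z$ of $\Gamma$ and keeping all other randomness fixed. Since $z$ is uniform, the new digit $z'$ satisfies
$$
E|z'-z|=2u(1-u)\le2|u|_{\mathbb T}.
$$
Only the regular entries of the first block change. Each changes by at most $B\delta_\Gamma|z'-z|$ if the flag is $0$, and by at most $M'\delta_\Gamma|z'-z|$ if it is $1$. The block lies in the $\eta$-half, so its flag is an independent Bernoulli$(p)$ variable. The expected change in $\|\cdot\|_1$ is thus at most $10(B+pM')\delta_\Gamma|u|_{\mathbb T}$, and $pM'\le1$. The second assertion holds because the digits of a proper subset of a group are independent and uniform.

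(ii) Regenerate those $n_i(J)$ gates with the new flag and the same digits. With either flag, a block has expected $\|\cdot\|_1$-norm at most $5M'+\int|u|\,d\nu_2\le CM'$. ∎

The next lemma is the main upper bound.

**Lemma 6.** *Let $G\in\mathcal L(J)$ and $\bar G(y)=E[G(\eta_J)\mid y]$. Then $\operatorname{osc}_i\bar G=O(N^4\log N)$ uniformly in $i$, and for all sufficiently large $N$,*
$$
(\operatorname{Var}\bar G(y))^{1/2}\le C\delta N^7/K^2 .
$$

*Proof.* For $u\in\mathbb R^D$, let $w(u,W)$ be the values of Table 1 computed with $u$ in place of $y$, except that all short groups store $0$. Put $h(u,A)=E\,\Psi_G(w(u,W),A)$. By Lemma 5(i),
$$
|\bar G(y)-h(y,A(y))|\le Cq\varepsilon=O(N^4\log N).\tag{3}
$$
By Lemma 5(ii), adding an element to $A$ changes $h$ by at most $\gamma=CM'm/\ell=O(N)$.

Fix $A$ and $\beta\in\mathbb R$. We use Lemma 5(i) to bound the effect of three kinds of displacement of $u$.

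1. Adding $\beta$ to $u_i$ changes only the $m$ groups that store $R_i$. So $h$ changes by at most $C\delta m|\beta|$.

2. Add $\beta\sigma$ to $u$, where $\sigma\in\mathcal D$. We may simultaneously add $\beta$ to $W_\sigma$, since this preserves the law of $W$. By (2), every $R_i$ and every $\Phi_i$ is then unchanged. Only the $mT$ groups that store $W_\sigma$ change, so $h$ changes by at most $C\delta mT|\beta|$.

3. Do the same with $\sigma\in\mathcal S$. Again every $R_i$ is unchanged. The $mT/M$ groups that store $W_\sigma$ change by $\beta$. For $T$ indices $i$, the $m/\ell$ groups that store $\Phi_i$ change by $\pm\ell\beta$, and their first blocks have scale $\delta/M$. So $h$ changes by at most
$$
C\delta\,\frac{mT}{M}|\beta|+C\,T\,\frac m\ell\,\frac\delta M\,\ell|\beta|=2C\delta\,\frac{mT}{M}|\beta| .
$$

Thus $h(\cdot,A)$ is Lipschitz. With $\alpha=2C\delta m$, its gradient $v$ satisfies, wherever it exists,
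$$
\|v\|_\infty\le\alpha,\qquad\|v\|_1\le\alpha T,\qquad\max_{|H|=T}\sum_{i\in H}|v_i|\le\frac{\alpha T}{M}.
$$
By the first and third bounds, the $T$ entries of largest absolute value contribute at most $\alpha^2T/M$ to $\|v\|_2^2$. Every other entry has absolute value at most $\alpha/M$. By the second bound, these entries also contribute at most $\alpha^2T/M$. Hence $h(\cdot,A)$ is Lipschitz for the Euclidean norm with constant
$$
\lambda=\alpha\sqrt{2T/M}\le C\delta N^7/K^2 .
$$
Since $pD\gamma^2=O(N^{13})$, Lemma 2 and (3) give the variance bound. The oscillation bound follows from (3) and $\alpha+\gamma=O(N^4)$. ∎

**Proof of Proposition 1(b).** Write $F$ and $G$ for $F(\eta_I)$ and $G(\eta_J)$, and let $z$ be the family of all digits of $\eta$. Applying the law of total covariance twice gives $\operatorname{Cov}(F,G)=\mathcal C_1+\mathcal C_2+\mathcal C_3$, where
$$
\begin{aligned}
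\mathcal C_1&=E\operatorname{Cov}(F,G\mid y,W,z),\\
\mathcal C_2&=E\operatorname{Cov}\big(E[F\mid y,W,z],\,E[G\mid y,W,z]\ \big|\ y,W\big),\\
\mathcal C_3&=\operatorname{Cov}\big(E[F\mid y,W],\,E[G\mid y,W]\big).
\end{aligned}
$$

*The term $\mathcal C_1$.* Given $(y,W,z)$, the blocks are independent. By Lemma 1, only blocks that meet both $I$ and $J$ contribute. A $1$-Lipschitz function of the entries $\eta_t$ of block $t$ has conditional variance at most $E[\|\eta_t\|_1^2\mid y,W,z]$, whose mean is at most $25\int u^2\,d\nu$. Hence $|\mathcal C_1|\le C|I|$, and $\mathcal C_1=0$ if no block meets both sets.

*The term $\mathcal C_2$.* Changing one digit changes $E[F\mid y,W,z]$ and $E[G\mid y,W,z]$ by at most $5M'\delta\le5/K$. In each group, designate one block, chosen to be disjoint from $I$ whenever possible. Given $(y,W)$, the undesignated digits are independent and determine the designated ones. Changing an undesignated digit affects two blocks, so it changes each conditional mean by at most $10/K$.

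If a designated block meets $I$, then so does every block of its group. Therefore $E[F\mid y,W,z]$ depends only on the undesignated digits of blocks that meet $I$, and there are at most $|I|$ of these. Lemma 1 gives $|\mathcal C_2|\le100|I|/K^2$.

*The term $\mathcal C_3$ when $|I|\ge L$.* The numbers of groups and gates do not depend on $L$. By Lemma 5, the total oscillations of $\Psi_F$ and $\Psi_G$ are therefore at most a number $\Theta$ that does not depend on $L$, $F$ or $G$. Once $N$ is fixed, we choose $L\ge\max\{2,K\Theta^2\}$. Then $|\mathcal C_3|\le\Theta^2\le|I|/K$.

*The term $\mathcal C_3$ when $|I|<L$.* Every long group now has a block disjoint from $I$, and at most $|I|$ short groups meet $I$. By Lemma 5(i),
$$
E[F\mid y,W]=F^{(1)}(y)+F^{(2)}(y),\qquad F^{(1)}(y)=\Psi_F(0,A(y)),\qquad|F^{(2)}|\le C\varepsilon|I| .
$$
In particular, this conditional mean does not depend on $W$, so $\mathcal C_3=\operatorname{Cov}(F^{(1)},\bar G)+\operatorname{Cov}(F^{(2)},\bar G)$. By Lemma 6 and the definition of $\varepsilon$,
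$$
|\operatorname{Cov}(F^{(2)},\bar G)|\le C\varepsilon|I|\,\frac{\delta N^7}{K^2}=\frac{C|I|}{K}.
$$

For the other covariance, apply Lemma 1 to $y_1,\dots,y_D$. As a function of $y_i$, $F^{(1)}$ has the form $a+b\mathbf 1\{y_i\ne0\}$, with $|b|\le CM'n_i(I)$ by Lemma 5(ii). The covariance of this indicator with any function of $y_i$ is at most $p$ times the oscillation of that function. Since $\sum_in_i(I)\le|I|$, Lemma 6 gives
$$
|\operatorname{Cov}(F^{(1)},\bar G)|\le CM'p\sum_in_i(I)\operatorname{osc}_i\bar G=|I|\,O(N^{-1}\log N).
$$
This is at most $|I|/K$ for large $N$. Adding the bounds for the three terms proves (b). ∎

#### A.3.3 Strong dependence of the product

**Proof of Proposition 1(c).** Let $I_*$ be the set of sites in the short groups of both halves, and let $J_*$ be the set of sites in the long groups. Then $|I_*|=20q$. Define
$$
S_0=|A(x)\cap A(y)|,\qquad S_1=\sum_{i=1}^Dx_iy_i,
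$$
and let $\Omega_0$ be the event that $|A(x)|\le2pD$, $|A(y)|\le2pD$ and $S_0\le2T$. These three counts are binomial with means $pD$, $pD$ and $T$, so $P(\Omega_0)\to1$. Steps 1 to 3 compare two arbitrary outcomes in $\Omega_0$, the second marked by primes.

*Step 1: the product controls the stored values.* For a block $t$, let $\zeta_t\in\mathbb T$ be the sum of its $\xi$-digit and its $\eta$-digit. Each of $\xi,\eta,\xi',\eta'$ has at most one entry in $t$ that is not regular. The block has five sites, so all four vectors are regular at some site $s$.

At this site, $\delta_t^{-1}\log Q_s\equiv\zeta_t$ and $\delta_t^{-1}\log Q'_s\equiv\zeta'_t$ modulo $1$. Hence $|\log Q_s-\log Q_s'|\ge\delta_t|\zeta_t-\zeta_t'|_{\mathbb T}$. Since $1-e^{-v}\ge v/2$ on $[0,1]$,
$$
|Q_s-Q_s'|\ge\tfrac12\max(Q_s,Q_s')\,\delta_t\,|\zeta_t-\zeta_t'|_{\mathbb T}.
$$
The maximum is always at least $B^{-2}$. It is at least $MB^{-2}$ if one of the four vectors has flag $1$ at $t$.

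In each group $\Gamma$, one vector stores $0$ and the other stores a value $w_\Gamma$, so $\sum_{t\in\Gamma}\zeta_t=w_\Gamma$. Put $c_0=1/(2B^2)$. Summing over the blocks of a short group gives
$$
\|Q_\Gamma-Q'_\Gamma\|_1\ge c_0\,\varepsilon\,|w_\Gamma-w'_\Gamma|_{\mathbb T}.\tag{4}
$$
Now let $\Gamma$ be a long group that either has no gate, or has a gate at which one of the four vectors has flag $1$. In the second case, the factor $M$ compensates for the scale $\delta/M$ of the gate. In both cases,
$$
\|Q_\Gamma-Q'_\Gamma\|_1\ge c_0\,\delta\,|w_\Gamma-w'_\Gamma|_{\mathbb T}.\tag{5}
$$

*Step 2: the short groups.* If $S_0\ne S_0'$, then $A(x)\ne A(x')$ or $A(y)\ne A(y')$. In either case, at least $q/4$ short groups store values that differ by $1/2$. By (4), the variable
$$
f_0=\frac{c_0\varepsilon q}{8}\,\mathbf 1\{S_0>T\}
$$
satisfies $|f_0-f_0'|\le\|Q_{I_*}-Q'_{I_*}\|_1$.

*Step 3: the long groups.* Let $H=\{i:x_iy_i\ne0\text{ or }x_i'y_i'\ne0\}$, so that $|H|\le4T$. For $i\in H$, every gate of index $i$ in the $\eta$-half has flag $1$ for $\xi$ or for $\xi'$.

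Let $a_\sigma\in[-1/2,1/2]$ represent $W_\sigma-W_\sigma'$. By (5) and Table 1, the $\|\cdot\|_1$-distance between $Q$ and $Q'$ on the long groups of the $\eta$-half is at least $c_0\delta m\Delta$, where
$$
\Delta=\sum_{i=1}^D|R_i-R_i'|_{\mathbb T}+T\sum_{\sigma\in\mathcal D}|a_\sigma|+\frac TM\sum_{\sigma\in\mathcal S}|a_\sigma|+\frac1\ell\sum_{i\in H}|\Phi_i-\Phi_i'|_{\mathbb T}.
$$
We claim that
$$
4\Delta\ge\min\Big\{\sum_{i\in H}|y_i-y_i'|,\ 2N^3\Big\}.\tag{6}
$$

If $\sum_{\sigma\in\mathcal S}|a_\sigma|>1/(2\ell)$, then $\Delta\ge T/(2M\ell)=N^3/2$, and (6) holds. Otherwise, put $b_i=\sum_{\sigma\in\mathcal S}\sigma_ia_\sigma$. Then $|\ell b_i|\le1/2$, so $|\Phi_i-\Phi_i'|_{\mathbb T}=\ell|b_i|$. Since $y_i$ and $y_i'$ lie in $[0,1/2]$, (2) gives
$$
|y_i-y_i'|=|y_i-y_i'|_{\mathbb T}\le|R_i-R_i'|_{\mathbb T}+\sum_{\sigma\in\mathcal D}|a_\sigma|+\frac1\ell|\Phi_i-\Phi_i'|_{\mathbb T}.
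$$
Summing over $i\in H$ and using $|H|\le4T$ proves (6).

The same argument applies to $x$ in the $\xi$-half. Moreover,
$$
|S_1-S_1'|\le\sum_{i\in H}\big(|x_i-x_i'|+|y_i-y_i'|\big).
$$
Adding the contributions of the two halves gives
$$
\|Q_{J_*}-Q'_{J_*}\|_1\ge\frac{c_0\delta m}{4}\min\{|S_1-S_1'|,\,2N^3\}.
$$
Let $\tau(u)=\max\{-1,\min(1,u)\}$. Since $mN^3=N^7$, the variable
$$
g_0=\frac{c_0\delta N^7}{4}\,\tau\Big(\frac{S_1-ES_1}{N^3}\Big)
$$
satisfies $|g_0-g_0'|\le\|Q_{J_*}-Q'_{J_*}\|_1$.

*Step 4: the covariance.* By Steps 2 and 3, on $\Omega_0$ the variables $f_0$ and $g_0$ are well-defined $1$-Lipschitz functions of $Q_{I_*}$ and $Q_{J_*}$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Extend both functions, and clip them at the levels $c_0\varepsilon q/8$ and $c_0\delta N^7/4$ respectively. This gives $f\in\mathcal L(I_*)$ and $g\in\mathcal L(J_*)$ with $f(Q_{I_*})=f_0$ and $g(Q_{J_*})=g_0$ on $\Omega_0$.

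The pair $(S_0,S_1)$ is a sum of $D$ independent, identically distributed and uniformly bounded vectors, and $p^2D=N^6$. By Lindeberg's theorem,
$$
N^{-3}(S_0-T,\ S_1-ES_1)\xrightarrow{d}(Z_0,Z_1),
$$
a centered normal vector with variances $1$ and $1/144$ and covariance $1/16$. Its correlation is $3/4$, so $E[\tau(Z_1)\mid Z_0]$ is an odd, strictly increasing function of $Z_0$. Therefore
$$
\kappa=\operatorname{Cov}\big(\mathbf 1\{Z_0>0\},\tau(Z_1)\big)
$$
is a positive absolute constant. Using $P(\Omega_0)\to1$, the bounds on $f$ and $g$, and $\varepsilon\delta N^7=K$, we obtain
$$
\operatorname{Cov}\big(f(Q_{I_*}),g(Q_{J_*})\big)=\frac{c_0\varepsilon q}{8}\cdot\frac{c_0\delta N^7}{4}\,(\kappa+o(1))=\frac{c_0^2}{640}\,K|I_*|\,(\kappa+o(1)).
$$
For large $N$, this proves (c) with $c=c_0^2\kappa/1280$.

None of the lower bounds imposed on $N$ depends on $L$. We may therefore fix $N$ first and then choose $L$ as in the proof of (b). This completes the proof of Proposition 1. ∎
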